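\documentclass{article}
\usepackage[letterpaper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The worst-case cost of the geometric approach to the limit set\\ of banded Toeplitz matrices of high degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

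\begin{abstract}
The eigenvalues of large banded Toeplitz matrices with symbol $b$ accumulate on the set $\Lambda(b)=\bigcap_{\rho>0}\spec T(b_\rho)$, where $b_\rho(z)=b(\rho z)$. Bucht and Christiansen approximate this set by intersecting finitely many of the spectra, and they propose the method for symbols of high degree. We determine, up to a constant factor in the exponent, how many spectra are needed in the worst case when the Hausdorff error is a fixed small multiple of $\norm{b}_\infty$ and the degree $p$ is large. The answer is $\exp(\Theta(p^{3/2}))$, even if the radii $\rho$ are chosen optimally for each symbol. For symbols with at most $N$ nonconstant terms, $3\le N\le p$, it is $\exp(\Theta(N\log p+N^{3/2}))$. The lower bounds come from explicit symbols whose limit set avoids a disc of fixed size, although every spectrum covers almost all of that disc. Already a trinomial can require at least $cp^2$ radii. We also show that $\Theta(p^{3/2})$ significant digits of the coefficients are sufficient, and in the worst case necessary, to determine $\Lambda(b)$ to such an accuracy by any method.
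\end{abstract}

\section{Introduction}

Consider a Laurent polynomial
\[
 b(z)=\sum_{k=-r}^{s}\beta_kz^k,\qquad r,s\ge1,\quad \beta_{-r}\beta_s\ne0 .
\]
It is the \emph{symbol} of the banded Toeplitz matrices $T_n(b)=(\beta_{j-k})_{j,k=0}^{n-1}$ and of the operator $T(b)=(\beta_{j-k})_{j,k=0}^\infty$ on $l^2$. We call $r+s$ its \emph{degree}. By a theorem of Gohberg (see \cite[Chapter 1]{BGbook}), the spectrum of a Toeplitz operator with continuous symbol $a$ on the unit circle $\T$ consists of the curve $a(\T)$ and the points about which this curve has nonzero winding number.

Let $z_1(\lambda),\dots,z_{r+s}(\lambda)$ be the solutions of $b(z)=\lambda$, in order of increasing modulus, and put
\[
 t_-(\lambda):=\log|z_r(\lambda)|,\qquad t_+(\lambda):=\log|z_{r+1}(\lambda)|,\qquad g:=t_+-t_- .
\]
We call $g$ the \emph{gap}. Write $b_\rho(z):=b(\rho z)$. The winding number of $b_\rho-\lambda$ is the number of solutions in $|z|<\rho$ minus $r$, so
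\begin{equation}\label{window}
 \lambda\notin\spec T(b_\rho)\iff t_-(\lambda)<\log\rho<t_+(\lambda).
\end{equation}
Schmidt and Spitzer \cite{SS} proved that $\spec T_n(b)$ converges, as $n\to\infty$, to the nonempty compact \emph{limit set}
\[
 \Lambda(b)=\{\lambda: g(\lambda)=0\}=\bigcap_{\rho>0}\spec T(b_\rho).
\]

Bucht and Christiansen \cite{BC} turned the last formula into an algorithm. They select $n$ radii, enclose each spectrum in a slightly expanded polygon built on $m$ points of $b_\rho(\T)$, and intersect. For degree $p$ they estimate the running time as $O(n^2+mn\log m+pnm)$. As $p$ enters only linearly and no roots have to be found, they recommend the method for very large degrees. This leaves open how large $n$ and $m$ must be if a given accuracy is to be kept while $p$ grows. The present article answers that question in the worst case.

Let $\B(p,N)$ be the set of symbols of degree at most $p$ that have at most $N$ nonconstant terms and satisfy $\norm{b}_\infty\le1$ on $\T$. The last condition only fixes the scale. With $d_H$ the Hausdorff metric, define
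\[
 n(b,\epsilon):=\min\Bigl\{\#\cR:\ \cR\subset(0,\infty),\ d_H\Bigl(\bigcap_{\rho\in\cR}\spec T(b_\rho),\Lambda(b)\Bigr)\le\epsilon\Bigr\}.
\]
The radii may depend on $b$ in any way, so a lower bound for $n(b,\epsilon)$ applies to every sampling strategy, including the adaptive area sweeps of \cite{BC}. Our main result, Theorem \ref{main}, states that for $\epsilon$ below an absolute constant, $p$ large and $3\le N\le p$,
\begin{equation}\label{answer}
 e^{c\Phi}\le\sup_{b\in\B(p,N)}n(b,\epsilon)\le e^{C_\epsilon\Phi},\qquad \Phi=\Phi(p,N):=N\log p+N^{3/2}.
\end{equation}
Bounds of the same form hold for $m$. Thus the worst-case number of radii is $p^{\Theta(N)}$ when $N\le(\log p)^2$, and $\exp(\Theta(p^{3/2}))$ for a full band. For a full band the obstruction is not specific to the algorithm: a relative change of $\exp(-cp^{3/2})$ in one coefficient can move $\Lambda(b)$ by an absolute constant, and here too the power $3/2$ is sharp.

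The power $3/2$ comes from two effects. First, two pieces of the symbol can agree to order about $p$ at a point. Second, the symbol can magnify distances by $e^{c\sqrt p}$ at that point while remaining bounded on $\T$. On the preimage of a disc of fixed size, the two pieces then differ by about $(e^{-c\sqrt p})^{p}$.

\subsection{Previous work}

The structure of $\Lambda(b)$ is classical. It is a finite union of analytic arcs \cite{SS}, it is connected \cite{Ullman}, and it supports the limiting eigenvalue distribution \cite{Hirschman,DK}. Its complement may have bounded components \cite[Chapter 11]{BGbook}. Recent structural work includes \cite{dBH} and, for block symbols, \cite{KSB}. The algebraic way of computing $\Lambda(b)$, by solving $b(z)=b(e^{i\varphi}z)$ for sampled $\varphi$, is developed in \cite{BW,BGGK}.

For the geometric method, \cite{BC} gives a heuristic convergence rate for a fixed symbol and an experiment with a six-term symbol of degree $401$. We know of no published bounds on the number of radii as a function of the degree at fixed accuracy. B\"ottcher and Grudsky \cite{BGunstable} showed that limit sets depend discontinuously on the symbol when the bandwidth is unbounded. Corollary \ref{digits} is a quantitative counterpart within a given band.

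Our upper bound makes quantitative an observation that goes back to \cite{SS}: if two roots keep the same modulus on an open set, then the symbol has a rotational symmetry. We also use an elementary form of Tur\'an's lemma \cite{Turan}, an inequality of Nazarov \cite{Nazarov}, and a bound of Akhtari and Vaaler \cite{AV} that sharpens one of Dobrowolski and Smyth \cite{DS}. These are stated in Section \ref{tools}. The examples need none of them.

\subsection{Outline}

Section \ref{lower} constructs the examples, first sparse and then dense. Section \ref{upper} bounds the gap from below for every symbol. Section \ref{cost} combines the two into \eqref{answer} and draws the consequences for polygons and for conditioning. Section \ref{conclusion} lists what remains open. Throughout, $(X)_\eta$ is the set of points at distance at most $\eta$ from $X$.

\section{Discs that the spectra hide}\label{lower}

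In this section $c$ and $C$ denote positive absolute constants that may change from line to line.

Let $D$ be a closed disc of radius $R$ and let $0<\kappa\le1$. We say that $D$ is \emph{$\kappa$-hidden} for $b$ if $D\cap\Lambda(b)=\emptyset$ and there is a direction with the following property: for every chord $I$ of $D$ in that direction and every $\rho>0$, the set $I\setminus\spec T(b_\rho)$ has diameter at most $\kappa R$. This notion is unchanged when $b$ is replaced by $b_\rho$, or when $b$ and $D$ are multiplied by the same constant.

\begin{lemma}\label{hidden}
Let $D$ be a $\kappa$-hidden disc of radius $R$.
\begin{enumerate}
\item[(a)] An intersection of $n$ spectra $\spec T(b_\rho)$ contains all of $D$ except for at most a fraction $n\kappa$ of its area. In particular, $n(b,R/2)\ge1/(4\kappa)$.
\item[(b)] The centre of $D$ belongs to $(\spec T(b_\rho))_{\kappa R}$ for every $\rho>0$.
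\end{enumerate}
\end{lemma}

\begin{proof}
By Fubini's theorem, each spectrum omits an area of at most $2\kappa R^2$ from $D$. If $n\kappa<1/4$, the intersection therefore meets the concentric disc of radius $R/2$, whose points are more than $R/2$ away from $\Lambda(b)$. For (b), consider the two points at distance $\kappa R$ from the centre in the given direction. At least one of them lies in the spectrum.
\end{proof}

A disc is hidden when the interval in \eqref{window} is much shorter than the distance it travels as $\lambda$ crosses the disc.

\begin{lemma}\label{criterion}
Let $\zeta$ be analytic near a closed disc $D$ of radius $R$. Suppose that for some $L\in\CC$ and $\gamma>0$,
\[
 t_-=\re\zeta,\qquad 0<g\le\gamma,\qquad |L\zeta'-1|\le\tfrac12\qquad\text{on }D .
\]
If $\kappa:=2|L|\gamma/R\le1$, then $D$ is $\kappa$-hidden.
\end{lemma}

\begin{proof}
In the direction $L/|L|$, the derivative of $t_-$ is at least $1/(2|L|)$. By \eqref{window}, the points of $D\setminus\spec T(b_\rho)$ satisfy $\log\rho-\gamma<t_-<\log\rho$.
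\end{proof}

\subsection{Sparse symbols}

Our first example is a curve with a cusp, to which we add one term of high order. Among the roots close to $\T$, the two smallest then stay at the cusp, where their moduli are almost equal. Further terms make the cusp flatter.

\begin{theorem}\label{sparse}
There is an absolute constant $C$ such that, for every odd $N\ge3$ and every $p\ge CN$, the disc $|\lambda|\le1/100$ is $(CN/p)^{N-1}$-hidden for some $b\in\B(p,N)$.
\end{theorem}

\begin{proof}
Write $N=2\nu+3$ and $z=e^{i\theta}$, and let $|\lambda|\le1/20$. The cardioid
\[
 A_0(\theta):=2e^{-i\theta}-e^{-2i\theta}=1+4e^{-i\theta}\sin^2(\theta/2)
\]
has winding number $-1$ about $0$. For real $\theta$ we have $|A_0|^2=1+8\sin^2(\theta/2)$, and hence
\begin{equation}\label{cardioid}
 |A_0(\theta)-\lambda|^2-|1-\lambda|^2\ge8(1-|\lambda|)\sin^2(\theta/2).
\end{equation}
Write $A_0'(v)=2v\phi(v)$. Since $\phi(0)=1$, we can fix $\theta_0\in(0,1)$ such that $|\phi(v)-1|\le1/10$ for $|v|\le2\theta_0$.

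Let $Q$ be a large absolute integer, and let $K$ be an integer such that $K/(\nu+1)$ exceeds a large absolute constant, chosen after $Q$. If $\nu=0$, put $\mu:=1$ and $w:=1$. Otherwise put
\[
 \mu:=\Bigl(\frac{64\nu Q}{K}\Bigr)^{2\nu}\le1,\qquad
 w(\theta):=\mu+(1-\mu)c_\nu\sin^{2\nu}(Q\theta/2),\qquad c_\nu:=4^\nu\Big/\binom{2\nu}{\nu}\le2^\nu .
\]
On the real line, $w$ is positive and has period $2\pi/Q$ and mean $1$. Define
\[
 B(\theta):=\int_0^\theta w(u)A_0'(\theta-u)\,du,\qquad b(e^{i\theta}):=1+B(\theta)-e^{iK\theta}.
\]
Termwise integration shows that $B$ is a trigonometric polynomial with frequencies among $0$, $-1$, $-2$, $\pm Q,\dots,\pm\nu Q$. So $b$ has at most $N$ nonconstant terms and degree at most $2K$. We work in the strip $\Sigma:=\{|\im\theta|\le1/K,\ |\re\theta|\le\pi\}$.

\emph{Step 1: the global shape.} The function $W(u):=\int_0^u(w-1)$ satisfies $|W|\le2\pi/Q$ on the real line. Since $A_0'(0)=0$, integration by parts gives
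\[
 1+B(\theta)-A_0(\theta)=\int_0^\theta W(u)A_0''(\theta-u)\,du=O(1/Q),\qquad-\pi\le\theta\le\pi .
\]
In particular $\norm b_\infty\le5$. Bernstein's inequality now yields
\begin{equation}\label{close}
 |1+B(\theta)-A_0(\re\theta)|\le C/Q+C(\nu+1)Q/K,\qquad\theta\in\Sigma,
\end{equation}
and our choices make the right side as small as we wish. On $\im\theta=1/K$ we have $|e^{iK\theta}|=1/e$, while $|A_0|\ge1$ on the real line. So $b-\lambda$ has winding number $-1$ on $|z|=e^{-1/K}$. Exactly $r-1$ roots lie inside this circle, and none lies on it.

\emph{Step 2: the cusp.} We claim that
\begin{equation}\label{sector}
 |\arg w|\le\tfrac14\ \text{ and }\ |w|\ge\tfrac12\mu\ \text{ on }\Sigma,\qquad |w(\theta)-\mu|\le\tfrac18\mu\ \text{ for }|\theta|\le8/K .
\end{equation}
We may assume $\nu\ge1$. On $\Sigma$, the number $S=\sin(Q\theta/2)$ has $|\im S|\le Q/K$. If $|S|\ge16\nu Q/K$, then $|\arg S^{2\nu}|\le1/4$. If $|S|<16\nu Q/K$, as is the case whenever $|\theta|\le8/K$, then $c_\nu|S|^{2\nu}\le8^{-\nu}\mu$. This proves \eqref{sector}. From
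\[
 \frac{B(\theta)}{\theta^2}=\int_0^1 2(1-u)\,w(u\theta)\,\phi((1-u)\theta)\,du
\]
we obtain
\begin{equation}\label{small}
 |B(\theta)|\le2\mu|\theta|^2\qquad\text{for }|\theta|\le8/K .
\end{equation}
The same formula gives $|\arg(B/\theta^2)|\le0.36$ and $|B|\ge\mu|\theta|^2/3$ for $\theta\in\Sigma$ with $|\re\theta|\le\theta_0$. If in addition $|\re\theta|\ge5/K$, then $|\arg\theta^2|\le0.4$. The argument of $B/(1-\lambda)$ is then at most $0.82$ in modulus, and its cosine exceeds $2/3$. Therefore
\begin{equation}\label{far}
 |1-\lambda+B(\theta)|\ge|1-\lambda|+5\mu/K^2 .
\end{equation}
By \eqref{cardioid} and \eqref{close}, this inequality also holds when $|\re\theta|\ge\theta_0$. So it holds for all $\theta\in\Sigma$ with $|\re\theta|\ge5/K$.

\emph{Step 3: the roots.} In the variable $\omega=K\theta$, the equation $b=\lambda$ reads $e^{i\omega}=1-\lambda+B(\omega/K)$. By \eqref{small} and Rouch\'e's theorem, it has exactly three solutions $\omega_{-1},\omega_0,\omega_1$ in $|\omega|<8$. They are simple, and $|\omega_j-2\pi j|<1/10$. Every root $z=e^{i\theta}$ satisfies
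\[
 K\log|z|=\log|1-\lambda+B(\theta)| .
\]
We have $|B(\omega_0/K)|\le\mu/K^2$, whereas \eqref{far} holds at all other roots in $\Sigma$. With Step 1, this shows that $z_r=e^{i\omega_0/K}$ and $g>0$. Comparing with $\omega_1$ and using \eqref{small}, we get $g\le C\mu/K^3$.

Finally, implicit differentiation and Cauchy's estimate show that $\zeta:=i\omega_0/K$ satisfies $-K\zeta'=1/(1-\lambda+O(K^{-2}))$. By Lemma \ref{criterion} with $L=-K$, the disc $|\lambda|\le1/20$ is $C\mu/K^2$-hidden. Take $K=\lfloor p/2\rfloor$ and divide $b$ by $5$.
\end{proof}

\begin{example}
For $\nu=0$ the symbol in the proof is
\[
 b(z)=2z^{-1}-z^{-2}-z^K .
\]
For large $K$ its limit set avoids the disc $|\lambda|\le1/20$. Yet every intersection of at most $cK^2$ of the spectra covers $99\%$ of that disc.
\end{example}

\subsection{Dense symbols}

Theorem \ref{sparse} never gives more than $e^{Cp}$ radii. To go beyond this we multiply two factors. The first supplies the magnification. The second changes the winding number while being extremely close to $1$ near $z=\pm1$.

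We write $z=e^\zeta$ with $\zeta=x+iy$, and $\ell$ denotes a large integer. An \emph{exponential sum} is a Laurent polynomial in $e^\zeta$, and its \emph{frequencies} are the exponents that occur. Winding numbers along vertical lines are taken about $0$, over $0\le y\le2\pi$.

\begin{lemma}\label{amplifier}
There is an exponential sum $V$, with even frequencies of modulus at most $C\ell^2$, such that:
\begin{enumerate}
\item[(a)] $|V|\le C$ on the line $x=-1/\ell$;
\item[(b)] $c\min(1,\ell|e^{2\zeta}-1|)\le|V(\zeta)|\le e^{C\ell}$ for $|x|\le1/\ell$;
\item[(c)] $V$ has winding number $0$ for $-1/\ell\le x<0$, and winding number $2$ for $0<x\le1/\ell$;
\item[(d)] $V(0)=0$, the number $L:=V'(0)$ satisfies $e^{\ell/2}\le|L|\le e^{C\ell}$, and $V'=L(1+o(1))$ uniformly on $|\zeta|\le e^{-\ell/2}$ as $\ell\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|x|\le2/\ell$ put
\[
 \Psi(\zeta):=-\frac{2\zeta}{\pi}+\lim_{J\to\infty}\sum_{|j|\le J}\tan\frac{\ell(\zeta+\pi ij)+1}{2}.
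\]
The arguments $X+iY$ of the tangent have $|X|\le3/2<\pi/2$. In this range $\tan(X+iY)=i\operatorname{sgn}Y+O(e^{-2|Y|})$. Hence the limit exists, and it increases by $2i$ when $\zeta$ increases by $\pi i$. It follows that $\Psi$ is analytic, has period $\pi i$, and satisfies $|\Psi|\le C$. The formula $\re\tan(X+iY)=\sin2X/(\cos2X+\cosh2Y)$ gives
\begin{equation}\label{Psi}
 \ell\re\Psi=\tfrac2\pi\ \text{ on }x=-1/\ell,\qquad \ell\re\Psi\ge-\tfrac2\pi\ \text{ for }|x|\le1/\ell,\qquad\re\Psi(0)\ge\tfrac12 .
\end{equation}

Let $G(\zeta):=e^{\ell\Psi(\zeta)}/(e^{6/\ell}-e^{2\zeta})$. For $|x|\le2/\ell$ this function is analytic, has winding number $0$, and is bounded by $e^{C\ell}$. Its expansion $\sum_k\hat G_ke^{k\zeta}$ contains only even $k$, and $|\hat G_k|\le e^{C\ell-2|k|/\ell}$. Truncating at $|k|\le C\ell^2$, with $C$ large, gives an exponential sum $G_0$ with $|G-G_0|\le e^{-\ell}$ for $|x|\le1/\ell$. Since $|G|\ge c$ on this strip, $G_0$ has winding number $0$ there, and $|G|/2\le|G_0|\le2|G|$.

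Set $V:=(e^{2\zeta}-1)G_0$, so that (c) holds. For $|x|\le1/\ell$, the modulus $|e^{6/\ell}-e^{2\zeta}|$ is comparable to $|e^{2\zeta}-1|+1/\ell$. Thus $|V|$ is comparable to $e^{\ell\re\Psi}\min(1,\ell|e^{2\zeta}-1|)$. Now \eqref{Psi} gives (a), (b) and the bounds on $L=2G_0(0)$. Lastly, $\log|G_0|$ is harmonic and $O(\ell)$ on the strip, so $G_0'/G_0=O(\ell^2)$ for $|x|\le1/(2\ell)$. This gives the rest of (d).
\end{proof}

\begin{lemma}\label{loop}
With $\theta=-i\zeta$, let
\[
 \psi(\zeta):=1-2\,(\sin\theta)^{2\ell^2}(\sin\theta+i\ell\cos\theta).
\]
Then $|\psi|\le C$ for $|x|\le1/\ell$. There is an absolute constant $a\in(0,1/2)$ such that, for $|x|\le a/\ell$, we have $|\psi|\ge1/6$ and $\psi$ has winding number $-1$.
\end{lemma}

\begin{proof}
For $|x|\le1/\ell$ we have $|\sin\theta|^2\le1-\cos^2y+2/\ell^2$ and $\ell|\cos\theta|\le\ell|\cos y|+2$. So $|\psi-1|\le C(1+\ell|\cos y|)e^{-\ell^2\cos^2y}\le C$.

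Let $\theta$ be real and suppose that $|\re\psi|\le1/2$. Then $1/4\le(\sin\theta)^{2\ell^2+1}\le3/4$, and Bernoulli's inequality gives $(\ell^2+\frac12)\cos^2\theta\ge1/4$. Hence $|\im\psi|\ge1/(2\sqrt6)$. Thus $|\psi|\ge1/5$ on the line $x=0$. The curve meets the negative axis only at $\theta=\pi/2$, where it passes from the lower to the upper half-plane. So its winding number is $-1$. The lemma follows, since $|\psi'|\le C\ell$ for $|x|\le1/(2\ell)$ by Cauchy's estimate.
\end{proof}

For the product $V\psi$, the two roots that define the gap are almost exactly opposite each other throughout a disc of fixed size. A minute perturbation decides which of them is smaller.

\begin{theorem}\label{dense}
There are absolute constants $c,R_0>0$ such that, for all large $p$, the disc $|\lambda|\le R_0$ is $\exp(-cp^{3/2})$-hidden for some $b\in\B(p,p)$. Moreover, changing one coefficient of $b$ by a relative amount of at most $\exp(-cp^{3/2})$ produces a symbol $\tilde b\in\B(p,p)$ with $0\in\Lambda(\tilde b)$.
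\end{theorem}

\begin{proof}
Let $\tilde f:=V\psi$. By the two lemmas there is an absolute $R\in(0,1/2)$ such that $|\tilde f|\ge2R$ on the lines $x=\pm a/\ell$, and $\tilde f$ has winding number $\pm1$ along them.

The terms of $\tilde f$ with odd frequencies sum to $V(\psi-1)$, which has modulus at least $c$ at $\zeta=\pi i/2$. So for some odd $k$ with $|k|\le C\ell^2$, the coefficient of $e^{k\zeta}$ in $\tilde f$ has modulus at least $c/\ell^2$. Define
\[
 \gamma:=e^{-\ell^3/2},\qquad f(\zeta):=\tilde f(\zeta)+\gamma Le^{k\zeta}.
\]
The added term is at most $\gamma e^{C\ell}=o(1)$ for $|x|\le1/\ell$. Let $|\lambda|\le R$. Then $f-\lambda$ also has winding number $\pm1$ on $x=\pm a/\ell$. Hence $f-\lambda$ has exactly two zeros modulo $2\pi i$ between these lines, and their real parts are $t_-(\lambda)$ and $t_+(\lambda)$.

We now locate these zeros. Let $F:=f-V$, which has only odd frequencies, so that
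\[
 f(\zeta)=V(\zeta)+F(\zeta),\qquad f(\zeta+\pi i)=V(\zeta)-F(\zeta).
\]
For $|\zeta|\le2e^{-\ell/2}$ we have
\[
 |V(\psi-1)|\le e^{C\ell}\bigl(3e^{-\ell/2}\bigr)^{2\ell^2}=e^{-\ell^3+O(\ell^2)},
\]
and therefore $F=\gamma L(1+o(1))$. By Cauchy's estimate and Lemma \ref{amplifier}(d), both $V+F$ and $V-F$ have derivative $L(1+o(1))$ on $|\zeta|\le e^{-\ell/2}$. They are $o(1)$ at $0$, and $|L|e^{-\ell/2}\ge1$. By Rouch\'e's theorem, each of them takes the value $\lambda$ exactly once in this disc, at points $\zeta_1(\lambda)$ and $\zeta_2(\lambda)$ respectively. The identity $V(\zeta_2)-V(\zeta_1)=F(\zeta_1)+F(\zeta_2)$ gives
\[
 \zeta_2-\zeta_1=2\gamma(1+o(1)).
\]
Thus $t_-=\re\zeta_1$, $0<g\le3\gamma$ and $L\zeta_1'=1+o(1)$. By Lemma \ref{criterion}, the disc $|\lambda|\le R$ is $e^{-\ell^3/3}$-hidden for large $\ell$.

For $\tilde f$ and $\lambda=0$, the two zeros between the lines are $0$ and $\pi i$, so the gap vanishes. The relative change in the $k$th coefficient is at most $C\ell^2\gamma|L|\le e^{-\ell^3/3}$.

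On the line $x=-1/\ell$, both $f$ and $\tilde f$ are bounded by an absolute constant $C_0$. Put $b(e^\zeta):=f(\zeta-1/\ell)/C_0$, define $\tilde b$ in the same way, and let $R_0:=R/C_0$. These symbols have degree at most $C\ell^2$, so we may take $\ell=\lfloor\sqrt{p/C}\rfloor$.
\end{proof}

\section{A lower bound for the gap}\label{upper}

We now show that no symbol is essentially worse than these examples. Fix $0<\epsilon\le1$, integers $2\le N\le p$, and $b\in\B(p,N)$. In this section $C$ denotes constants that depend only on $\epsilon$. Since $p\ge2$, constant factors can be absorbed into $p^C$.

\subsection{Three inequalities}\label{tools}

Let $\norm F_W$ be the sum of the moduli of the coefficients of a Laurent polynomial or exponential sum $F$. We give $\T$ total measure $1$. Suppose that the Laurent polynomial $F$ has at most $N+1$ terms. Akhtari and Vaaler \cite[Theorem 1.1]{AV} bound its coefficients by binomial coefficients times its Mahler measure. Summing their bounds gives
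\begin{equation}\label{AV}
 \norm F_W\le2^N\exp\int_\T\log|F| .
\end{equation}
From Nazarov's theorem \cite{Nazarov} we use the following case. There is an absolute constant $A$ such that, for every $E\subset\T$ of measure $|E|\ge1/2$,
\begin{equation}\label{Naz}
 \norm F_{L^2(\T)}\le e^{AN|\T\setminus E|}\,\sup_E|F| .
\end{equation}
For $N=p$, the Remez inequality on the circle \cite[Theorem 1.2]{TY} can be used in place of \eqref{Naz}. The third inequality is a crude form of Tur\'an's lemma.

\begin{lemma}\label{turan}
Let $u(\zeta)=\sum_{k\in S}c_ke^{k\zeta}$, where $S\subset\Z\cap[-p,p]$ and $\#S\le p$. For $0<\varrho\le1$,
\[
 \norm u_W\le(2p/\varrho)^{\#S}\sup_{|\zeta|\le\varrho}|u(\zeta)| .
\]
\end{lemma}

\begin{proof}
Apply $\prod_{j\in S\setminus\{k\}}(d/d\zeta-j)$ to $u$ and evaluate at $0$. The result has modulus at least $|c_k|$. If we shrink the radius by $\varrho/p$ for each factor, Cauchy's estimate shows that each factor multiplies the supremum by at most $p/\varrho+p$. Now sum over $k$.
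\end{proof}

By Jensen's formula,
\[
 \int_\T\log|b_{e^t}-\lambda|=\log|\beta_s|-rt+\sum_j\max(t,\log|z_j(\lambda)|).
\]
This function of $t$ is $p$-Lipschitz and attains its minimum on $I(\lambda):=[t_-(\lambda),t_+(\lambda)]$. For $|\lambda|\le4$ its value at $t=0$ is at most $\log5$, and so
\begin{equation}\label{jensen}
 \int_\T\log|b_{e^t}-\lambda|\le\log5+p\dist(t,I(\lambda)).
\end{equation}
Together with \eqref{AV}, this gives
\begin{equation}\label{wiener}
 \norm{b_{e^t}}_W\le M:=2^{N+4}\qquad\text{if }|\lambda|\le4\text{ and }t\in I(\lambda).
\end{equation}

\subsection{Limiting the magnification}

Fix $\lambda_0$ with $|\lambda_0|\le3$ and $\dist(\lambda_0,\Lambda(b))>\epsilon$. Let $D_\alpha$ be the closed disc with centre $\lambda_0$ and radius $\alpha\epsilon$. The spectrum of $T(b_\rho)$ contains $\Lambda(b)$ and lies within distance $\norm{b_\rho-\beta_0}_W$ of $\beta_0$. Hence
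\begin{equation}\label{nondeg}
 \norm{b_\rho-\beta_0}_W\ge\epsilon/4\qquad\text{if }\spec T(b_\rho)\text{ meets }D_{1/2}.
\end{equation}

\begin{lemma}\label{separator}
In the interior of $D_1$, the function $t_-$ is subharmonic and $t_+$ is superharmonic. Let $H:=1+2\log(8M/\epsilon)$ and $g_*:=\min(1,\min_{D_{1/2}}g)$. There is a continuous function $h$ on $D_{1/2}$, harmonic in the interior, with
\[
 |h|\le H,\qquad t_-\le h\le t_+-g_* .
\]
\end{lemma}

\begin{proof}
Since $g>0$ on $D_1$, the $r$ smallest roots never change places with the others. Away from the critical values of $b$, the function $t_-$ is thus locally a maximum of harmonic functions, and $t_+$ is locally a minimum. Both are continuous, so the finitely many critical values are removable.

Let $\lambda\in D_{1/2}$ and suppose that $t:=t_-(\lambda)>0$. Then $\lambda\in\spec T(b_\rho)$ for $\rho=e^{t/2}$. Using \eqref{wiener} for the positive powers and $|\beta_k|\le1$ for the negative ones, we get $\norm{b_\rho-\beta_0}_W\le2Me^{-t/2}$. So \eqref{nondeg} gives $t_-\le H-1$ on $D_{1/2}$. In the same way, $t_+\ge1-H$. Let $h$ solve the Dirichlet problem with boundary values $\max(t_-,-H)$. The asserted inequalities hold on the boundary, and hence inside by the maximum principle.
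\end{proof}

The next lemma explains why the magnification $e^{c\sqrt p}$ of Lemma \ref{amplifier} is the relevant one.

\begin{lemma}\label{base}
There is an open disc $U\subset D_{1/2}$, with centre $\lambda_1$ and radius $2\delta\ge p^{-C}$, that contains no critical value of $b$ and satisfies $g(\lambda_1)\le p^Cg(\lambda_0)$. It can be chosen so that at least one of the following holds:
\[
 \text{\rm(i)}\ \ |\nabla h(\lambda_1)|\ge\frac1{2p},\qquad\qquad
 \text{\rm(ii)}\ \ \norm{b_{e^{h(\lambda_1)}}}_W\le p^Ce^{C\sqrt N}.
\]
\end{lemma}

\begin{proof}
We first find a disc $D'\subset D_{3/8}$, of radius between $p^{-C}$ and $\epsilon/4$, on which (i) or (ii) holds at every point. Since $H\le CN$, the first and second derivatives of $h$ are at most $p^C$ on $D_{3/8}$. If $|\nabla h|\ge1/p$ at some point of $D_{1/4}$, a small disc about that point will do.

Otherwise take $D':=D_{1/4}$, on which $h$ varies by at most $1/p$. Let $t\in h(D')$. Then the right side of \eqref{jensen} is at most $\log(5e)$ for all $\lambda\in D'$. Averaging over $\lambda\in\partial D'$ shows that $F:=4(b_{e^t}-\lambda_0)/\epsilon$ satisfies
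\[
 \int_\T\log^+|F|\le\log(20e/\epsilon).
\]
So $|F|\le e^{C\sqrt N}$ outside a set of measure at most $1/(2\sqrt N)$. By \eqref{Naz}, $\norm F_W\le\sqrt{N+1}\,\norm F_{L^2}\le e^{C\sqrt N}$, which gives (ii).

As $g$ is positive and superharmonic, its integral over $D'$ is at most $g(\lambda_0)$ times the area of $D_{1/2}$. Hence $g\le p^Cg(\lambda_0)$ on at least half of $D'$. Let $\delta$ be the radius of $D'$ divided by $4p$. There are at most $p$ critical values, and the points within $2\delta$ of them fill less than half of $D'$. So a suitable $\lambda_1\in D'$ exists.
\end{proof}

Put $\gamma_0:=g(\lambda_1)$. Our aim is to show that $\gamma_0\ge e^{-C\Phi}$, so we may assume that $\gamma_0\le\delta/(4p)$. Write
\[
 f(\zeta):=b\bigl(z_r(\lambda_1)e^\zeta\bigr)=\sum_ka_ke^{k\zeta}.
\]
By \eqref{wiener} and \eqref{nondeg}, we have $\norm f_W\le M$, and we can fix $k_*\ne0$ with $|a_{k_*}|\ge\epsilon/(4N)$.

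Modulo $2\pi i$, the solutions of $f(\zeta)=\lambda$ are given by univalent functions $\zeta_1,\dots,\zeta_{r+s}$ on $U$. Let $\xi_j:=\zeta_j(\lambda_1)$. We number the branches by increasing $\re\xi_j$, with $\xi_r=0$, so that $\re\xi_{r+1}=\gamma_0$. Let $U'$ be the disc $|\lambda-\lambda_1|\le\delta$. We record three facts about these branches.

First, $\zeta_j(U)$ contains no two points that differ by $2\pi i$. Koebe's one-quarter theorem therefore gives $|\zeta_j'|\le4\pi/\delta$ on $U'$. Consequently, for every $\zeta\in\CC$,
\begin{equation}\label{away}
 |f(\zeta)-\lambda_1|\ge\min\Bigl(\delta,\ \frac{\delta}{4\pi}\min_j|\re\zeta-\re\xi_j|\Bigr).
\end{equation}

Second, $\zeta_j-\zeta_{j'}$ has positive real part on $U$ whenever $j'\le r<j$. By Carath\'eodory's inequality, such a function $\varphi$ satisfies $|\varphi-\varphi(\lambda_1)|\le2\re\varphi(\lambda_1)$ on $U'$. For $j>r$ we apply this to $\zeta_j-\zeta_r$. For $j\le r$ we apply it to $\zeta_{r+1}-\zeta_r$ and $\zeta_{r+1}-\zeta_j$. In both cases,
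\begin{equation}\label{parallel}
 |\zeta_j-\zeta_r-\xi_j|\le4\gamma_0+2|\re\xi_j|\qquad\text{on }U'.
\end{equation}

Third, $|\zeta_r'(\lambda_1)|\ge p^{-C}e^{-C\sqrt N}$. In case (i) of Lemma \ref{base}, consider the harmonic function $h-t_-(\lambda_1)-\re\zeta_r$. It is nonnegative on $U$ and at most $\gamma_0$ at $\lambda_1$. By Harnack's inequality its gradient at $\lambda_1$ is at most $\gamma_0/\delta\le1/(4p)$, so $|\zeta_r'(\lambda_1)|\ge1/(4p)$. In case (ii), the bound $|h(\lambda_1)-t_-(\lambda_1)|\le1/p$ gives $|f'(0)|\le p\norm f_W\le p^Ce^{C\sqrt N}$, and $\zeta_r'(\lambda_1)=1/f'(0)$. By Koebe's theorem again,
\begin{equation}\label{Omega}
 \zeta_r(U')\supset\Omega:=\{|\zeta|\le\varrho\},\qquad\varrho:=p^{-C}e^{-C\sqrt N}\le1/p .
\end{equation}
We set $\Gamma:=2p/\varrho$ and note that $\Gamma^N\le e^{C\Phi}$.

\subsection{Approximate symmetries}

By \eqref{parallel}, a small gap means that $f$ almost coincides with one of its translates on $\Omega$. This is no contradiction, since $b$ may be close to a function of $z^q$. We show that any such approximate symmetry forces a larger one, and this cannot continue for long.

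We write $X\lesssim Y$ for $X\le(2^Np)^CY$. For a positive divisor $q$ of $k_*$, put
\[
 f_q(\zeta):=\sum_{q\mid k}a_ke^{k\zeta},\qquad\gamma(q):=\gamma_0+\sum_{q\nmid k}|a_k| .
\]

\begin{lemma}\label{step}
There is a constant $C_1$, depending only on $\epsilon$, with the following property. Suppose that $q\mid k_*$ and $\gamma(q)\le e^{-C_1\Phi}$. Then there are a multiple $q'\ge2q$ of $q$ that divides $k_*$, a number $\sigma\in\CC$, and an exponential sum $u$ with frequencies in $\{k:a_k\ne0,\ q\mid k,\ q'\nmid k\}$, such that
\[
 \gamma(q')\le\gamma(q)+p\norm u_W,\qquad\norm u_W\lesssim\Gamma^N\gamma(q),\qquad\sup_\Omega|u+\sigma f'|\lesssim\gamma(q).
\]
\end{lemma}

\begin{proof}
Write $\gamma=\gamma(q)$. The implied constants below do not depend on $C_1$. We take $C_1$ so large that $(2^Np)^C\Gamma^{2N}\gamma\le1$, for a constant $C$ that is large compared with all of them. On the strip $|\re\zeta|\le3/p$ we have $|f'|,|f''|\lesssim1$ and $|f-f_q|\le21\gamma$.

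We first count the roots close to the imaginary axis. Let $d:=100\pi\gamma/\delta$. Choose $x\in(\gamma_0,\gamma_0+3pd)$ at distance at least $d$ from all the numbers $|\re\xi_j|$. Then $x\lesssim\gamma$, and in particular $x\le1/(4p)$. By \eqref{away}, $|f-\lambda_1|\ge25\gamma$ on the lines $\re\zeta=\pm x$. So the winding numbers of $f-\lambda_1$ along these lines equal those of $f_q-\lambda_1$, which are divisible by $q$. The left one is negative, since $-x<\re\xi_r$. The right one is positive, since $x>\re\xi_{r+1}$. Thus at least $2q$ of the $\xi_j$ satisfy $|\re\xi_j|<x$.

Let $\xi=\xi_j$ be one of them. By \eqref{Omega}, every $\zeta\in\Omega$ equals $\zeta_r(\lambda)$ for some $\lambda\in U'$. Then $f(\zeta)=f(\zeta_j(\lambda))$, and $|\zeta_j(\lambda)-\zeta-\xi|\le6x$ by \eqref{parallel}. Hence
\begin{equation}\label{almost}
 \sup_{\zeta\in\Omega}|f(\zeta+\xi)-f(\zeta)|\lesssim\gamma .
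\end{equation}
Lemma \ref{turan} gives $\sum_k|a_k||e^{k\xi}-1|\lesssim\Gamma^N\gamma$. The term $k=k_*$ shows that
\[
 \xi=i\tau+\sigma,\qquad\tau\in\tfrac{2\pi}{k_*}\Z,\qquad|\sigma|\lesssim\Gamma^N\gamma,
\]
and it follows that
\begin{equation}\label{period}
 \sum_k|a_k||e^{ik\tau}-1|\lesssim\Gamma^N\gamma .
\end{equation}

Since $|f'(\xi_j)|\lesssim1$, Koebe's theorem shows that $\zeta_j(U)$ contains a disc of radius $(2^Np)^{-C}$ about $\xi_j$, and $f$ is injective on this disc. Therefore different roots give different values of $\tau$ modulo $2\pi$. As there are more than $q$ roots, we can choose $\xi$ with $q\tau\notin2\pi\Z$. Let $q'$ be the least positive multiple of $q$ with $q'\tau\in2\pi\Z$. Then $q'\ge2q$ and $q'\mid k_*$. Put
\[
 u(\zeta):=f_q(\zeta+i\tau)-f_q(\zeta)=\sum_{q\mid k,\ q'\nmid k}a_k(e^{ik\tau}-1)e^{k\zeta}.
\]
In this sum $e^{ik\tau}\ne1$ is a root of unity of order at most $p$, so $|e^{ik\tau}-1|\ge1/p$. This gives the first inequality of the lemma, and \eqref{period} gives the second.

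For the third, \eqref{period} shows that $|f'(\zeta+i\tau)-f'(\zeta)|\lesssim\Gamma^N\gamma$ on $\Omega$. Expanding \eqref{almost} to first order in $\sigma$, we obtain
\[
 \sup_{\zeta\in\Omega}|f(\zeta+i\tau)-f(\zeta)+\sigma f'(\zeta)|\lesssim\gamma+\Gamma^{2N}\gamma^2\le2\gamma .
\]
Replacing $f(\zeta+i\tau)-f(\zeta)$ by $u(\zeta)$ changes the left side by at most $42\gamma$.
\end{proof}

If we simply iterated the lemma, we would lose a factor $\Gamma^N$ at every step. The third inequality lets us share this loss among the steps.

\begin{prop}\label{gap}
Let $0<\epsilon\le1$, $2\le N\le p$ and $b\in\B(p,N)$. If $|\lambda_0|\le3$ and $\dist(\lambda_0,\Lambda(b))>\epsilon$, then $g(\lambda_0)\ge e^{-C\Phi}$, where $C$ depends only on $\epsilon$.
\end{prop}

\begin{proof}
Start from $q_0=1$, for which $\gamma(q_0)=\gamma_0$, and apply Lemma \ref{step} as long as possible. We obtain divisors $q_0,\dots,q_J$ of $k_*$, with $J\le\log_2p$ and $\gamma(q_J)>e^{-C_1\Phi}$. Let $u_j$ and $\sigma_j$ come from the step that starts at $q_j$. Put $v_j:=u_j/\gamma(q_j)$ and $s_j:=\sigma_j/\gamma(q_j)$. Then
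\[
 \frac{\gamma(q_J)}{\gamma_0}\le\prod_j(1+p\norm{v_j}_W),\qquad\norm{v_j}_W\lesssim\Gamma^N,\qquad\sup_\Omega|v_j+s_jf'|\lesssim1 .
\]
The frequency sets $S_j$ of the $v_j$ are disjoint, and together they have at most $N$ elements. We discard the steps with $v_j=0$. At most $J':=\min(N,\log_2p)$ steps remain.

For two different steps $j$ and $l$, choose $\alpha,\alpha'\in\CC$ with $\max(|\alpha|,|\alpha'|)=1$ and $\alpha s_j+\alpha's_l=0$. Then $\sup_\Omega|\alpha v_j+\alpha'v_l|\lesssim1$, and Lemma \ref{turan} gives
\begin{equation}\label{pair}
 \min(\norm{v_j}_W,\norm{v_l}_W)\le\norm{\alpha v_j+\alpha'v_l}_W\lesssim\Gamma^{\#S_j+\#S_l}.
\end{equation}
Now list the steps in order of decreasing $\norm{v_j}_W$. For the first we use $\norm{v_j}_W\lesssim\Gamma^N$. For each later step we apply \eqref{pair} to that step and its predecessor in the list. Every $S_j$ is counted at most twice, so
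\[
 \gamma(q_J)/\gamma_0\le(2^Np)^{CJ'}\,\Gamma^{3N}\le e^{C\Phi}.
\]
Here we used $J'(N+\log p)\le3N\log p$. Hence $\gamma_0\ge e^{-C\Phi}$, and $g(\lambda_0)\ge p^{-C}\gamma_0$ by Lemma \ref{base}.
\end{proof}

We can now produce one set of radii that serves all symbols, with room to spare for discretization errors.

\begin{theorem}\label{grid}
Let $0<\epsilon\le1$ and $2\le N\le p$. There are a number $\eta\in[e^{-C\Phi},1]$ and a set $\cR$ of at most $e^{C\Phi}$ radii, with $C$ depending only on $\epsilon$, for which the following holds. If $b\in\B(p,N)$ and $\dist(\lambda_0,\Lambda(b))>\epsilon$, then some $\rho\in\cR$ satisfies
\[
 \dist(\lambda_0,\spec T(b_\rho))>\eta\qquad\text{and}\qquad\norm{b_\rho}_W\le2^{N+4}.
\]
\end{theorem}

\begin{proof}
We take $\cR:=\{e^{j\eta}:j\in\Z,\ |j|\eta\le H+1\}$, with $\eta$ chosen below. If $|\lambda_0|>2$, then $\rho=1$ works. Otherwise Proposition \ref{gap}, applied with $\epsilon/2$, gives $g\ge\gamma:=e^{-C\Phi}$ on $D_{1/2}$. So $t_-\le h\le t_+-\gamma$ there, by Lemma \ref{separator}.

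Since $|\nabla h|\le p^C$ on $D_{1/4}$, we can choose $\eta=\gamma p^{-C}\le\min(\gamma,\epsilon)/4$ such that $|h(\lambda)-h(\lambda_0)|\le\gamma/4$ whenever $|\lambda-\lambda_0|\le\eta$. There is a $\rho\in\cR$ with $\gamma/3\le\log\rho-h(\lambda_0)\le2\gamma/3$. It satisfies $t_-(\lambda)<\log\rho<t_+(\lambda)$ for all these $\lambda$. Now apply \eqref{window} and \eqref{wiener}.
\end{proof}

\section{Complexity and conditioning}\label{cost}

We first count radii. Put $\epsilon_0:=\frac12\min(R_0,1/100)$, with $R_0$ as in Theorem \ref{dense}.

\begin{theorem}\label{main}
There are absolute constants $c>0$ and $p_0$, and for each $\epsilon\in(0,\epsilon_0]$ a constant $C_\epsilon$, such that for all $p\ge p_0$ and $3\le N\le p$,
\[
 c\,(N\log p+N^{3/2})\le\log\sup_{b\in\B(p,N)}n(b,\epsilon)\le C_\epsilon\,(N\log p+N^{3/2}).
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{grid}, since every spectrum contains $\Lambda(b)$. For the lower bound it suffices, by Lemma \ref{hidden}(a), to find $b\in\B(p,N)$ with an $e^{-c\Phi}$-hidden disc of radius at least $2\epsilon_0$.

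If $N\le(\log p)^2$, then $\Phi\le2N\log p$. We apply Theorem \ref{sparse} with the largest odd number $N'\le N$. Since $N'-1\ge N/2$, the disc is $p^{-N/4}$-hidden for large $p$. If $N>(\log p)^2$, then $\Phi\le2N^{3/2}$ and $N$ is large. In this case we apply Theorem \ref{dense} to the class $\B(N,N)\subset\B(p,N)$.
\end{proof}

Next we count vertices. Let $b_\rho^D$ be the piecewise linear interpolant of $b_\rho(e^{iv})=x_\rho(v)+iy_\rho(v)$ at $m$ equally spaced points. Put $\Delta:=2\pi/m$ and $C_\rho:=1.2(\norm{x_\rho''}_\infty+\norm{y_\rho''}_\infty)$. For a set of radii $\cR$, the approximating superset of \cite[Algorithm 3]{BC} is
\[
 \Lambda^{sup}:=\bigcap_{\rho\in\cR}\bigl(\spec T(b_\rho^D)\bigr)_{C_\rho\Delta^2}.
\]

\begin{corollary}
Let $0<\epsilon\le\epsilon_0$, let $p$ be large, and let $3\le N\le p$. There are $\cR$ and $m$ with $\#\cR,m\le e^{C_\epsilon\Phi}$ such that $d_H(\Lambda^{sup},\Lambda(b))\le\epsilon$ for all $b\in\B(p,N)$. Conversely, for some $b\in\B(p,N)$ this accuracy requires both $\#\cR\ge e^{c\Phi}$ and $m\ge e^{c\Phi}$.
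\end{corollary}

\begin{proof}
We have $\norm{b_\rho-b_\rho^D}_\infty\le C_\rho\Delta^2/8$. Comparing winding numbers shows that the two spectra are within this Hausdorff distance of each other (see \cite[Proposition 2.5]{BC}). Thus
\[
 (\spec T(b_\rho))_{C_\rho\Delta^2/2}\subset(\spec T(b_\rho^D))_{C_\rho\Delta^2}\subset(\spec T(b_\rho))_{2C_\rho\Delta^2}.
\]
The radius supplied by Theorem \ref{grid} has $C_\rho\le3p^2M$. So it suffices to make $6p^2M\Delta^2\le\eta$.

For the converse, take $b$ as in the proof of Theorem \ref{main}. The bound on $\#\cR$ follows from the first inclusion. Each spectrum covers most of the hidden disc and lies in the convex hull of $b_\rho(\T)$, whose diameter is at most $\pi^2C_\rho$. Hence $C_\rho$ is bounded below by an absolute constant. If $m<e^{c\Phi}$ with $c$ small, Lemma \ref{hidden}(b) now places the centre of the disc in $\Lambda^{sup}$, whatever $\cR$ is.
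\end{proof}

\begin{remark}
The proofs of Theorems 2.4 and 2.7 in \cite{BC} treat the fattening of an intersection as the intersection of the fattenings. Our examples show that these sets can be far apart: $\bigcap_{\rho>0}(\spec T(b_\rho))_\eta$ can contain a point at a fixed distance from $\Lambda(b)$ even for $\eta=\exp(-cp^{3/2})$. We have not used those two theorems.
\end{remark}

Our last result makes no reference to an algorithm.

\begin{corollary}\label{digits}
Let $0<\epsilon\le\epsilon_0$. There is a constant $C_\epsilon$ such that $d_H(\Lambda(b),\Lambda(\tilde b))\le\epsilon$ whenever $b,\tilde b\in\B(p,p)$ satisfy
\[
 |\tilde\beta_k-\beta_k|\le\exp(-C_\epsilon p^{3/2})\,|\beta_k|\qquad\text{for all }k .
\]
For all large $p$, this is false if $C_\epsilon$ is replaced by a sufficiently small absolute constant $c>0$.
\end{corollary}

\begin{proof}
Take $\eta$ from Theorem \ref{grid} with $N=p$, and note that $\Phi\le2p^{3/2}$. For large $C_\epsilon$, the hypothesis gives $|\tilde\beta_k-\beta_k|\le(\eta/M)\min(|\beta_k|,|\tilde\beta_k|)$. If $\dist(\lambda_0,\Lambda(b))>\epsilon$, the radius supplied by that theorem satisfies
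\[
 \norm{\tilde b_\rho-b_\rho}_\infty\le\eta<\dist(\lambda_0,\spec T(b_\rho)).
\]
So $\tilde b_\rho-\lambda_0$ has no zeros on $\T$ and has winding number $0$, whence $\lambda_0\notin\Lambda(\tilde b)$. Exchanging $b$ and $\tilde b$ completes the proof of the first statement. The second follows from Theorem \ref{dense}.
\end{proof}

\section{Conclusion}\label{conclusion}

At a fixed small relative accuracy, the worst-case number of radii and of vertices in the geometric approach is $\exp(\Theta(N\log p+N^{3/2}))$, for large $p$ and $3\le N\le p$. Polynomially many in the degree therefore suffice when the number of nonzero diagonals is bounded, as in the high-degree experiment of \cite{BC}. They do not suffice in the worst case once that number tends to infinity, however slowly.

These results say nothing about typical symbols, and they do not contradict the average-case estimates of \cite{BC}. We have not optimized $\epsilon_0$ or the constants in the exponents. In particular, for fixed $N\ge3$ we have only shown that the power of $p$ lies between $2\lfloor(N-1)/2\rfloor$ and $C_\epsilon N$. Its exact value remains open.

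\begin{thebibliography}{99}

\bibitem{AV} S. Akhtari and J. D. Vaaler. Lower bounds for Mahler measure that depend on the number of monomials. arXiv:1810.12413.

\bibitem{BW} R. M. Beam and R. F. Warming. The asymptotic spectra of banded Toeplitz and quasi-Toeplitz matrices. \emph{SIAM J. Sci. Comput.} \textbf{14} (1993), 971--1006.

\bibitem{BGGK} A. B\"ottcher, J. Gasca, S. M. Grudsky, and A. V. Kozak. Eigenvalue clusters of large tetradiagonal Toeplitz matrices. \emph{Integral Equations Operator Theory} \textbf{93} (2021).

\bibitem{BGunstable} A. B\"ottcher and S. M. Grudsky. Asymptotic spectra of dense Toeplitz matrices are unstable. \emph{Numer. Algorithms} \textbf{33} (2003), 105--112.

\bibitem{BGbook} A. B\"ottcher and S. M. Grudsky. \emph{Spectral Properties of Banded Toeplitz Matrices}. SIAM, 2005.

\bibitem{dBH} Y. de Bruijn and E. O. Hiltunen. Mathematical foundation for the generalised Brillouin zone of $m$-banded Toeplitz operators. arXiv:2602.09734.

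\bibitem{BC} T. Bucht and J. S. Christiansen. A geometric approach to approximating the limit set of eigenvalues for banded Toeplitz matrices. arXiv:2308.00829.

\bibitem{DS} E. Dobrowolski and C. Smyth. Mahler measures of polynomials that are sums of a bounded number of monomials. \emph{Int. J. Number Theory} \textbf{13} (2017), 1603--1610.

\bibitem{DK} M. Duits and A. B. J. Kuijlaars. An equilibrium problem for the limiting eigenvalue distribution of banded Toeplitz matrices. \emph{SIAM J. Matrix Anal. Appl.} \textbf{30} (2008), 173--196.

\bibitem{Hirschman} I. I. Hirschman. The spectra of certain Toeplitz matrices. \emph{Illinois J. Math.} \textbf{11} (1967), 145--159.

\bibitem{KSB} L. Koekenbier and H. Schulz-Baldes. Asymptotic spectra of singular block Toeplitz matrices. arXiv:2612.01216.

\bibitem{Nazarov} F. Nazarov. Complete version of Turan's lemma for trigonometric polynomials on the unit circumference. In \emph{Complex Analysis, Operators, and Related Topics}, Oper. Theory Adv. Appl. \textbf{113}, Birkh\"auser, 2000, 239--246.

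\bibitem{SS} P. Schmidt and F. Spitzer. The Toeplitz matrices of an arbitrary Laurent polynomial. \emph{Math. Scand.} \textbf{8} (1960), 15--38.

\bibitem{TY} S. Tikhonov and P. Yuditskii. Sharp Remez inequality. arXiv:1809.09726.

\bibitem{Turan} P. Tur\'an. \emph{Eine neue Methode in der Analysis und deren Anwendungen}. Akad\'emiai Kiad\'o, Budapest, 1953.

\bibitem{Ullman} J. L. Ullman. A problem of Schmidt and Spitzer. \emph{Bull. Amer. Math. Soc.} \textbf{73} (1967), 883--885.

\end{thebibliography}

\end{document}
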